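\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\ff}{\varphi}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\bS}{\mathbf S}
\newcommand{\kk}{\kappa}
\newcommand{\ee}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}

\begin{document}

\title[$S$-transform: no condition on the means]{The $S$-transform for products of free operators: no condition on the means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To every non-scalar operator $x$ affiliated with a tracial von Neumann algebra we attach a multivalued $S$-transform. It has two scalar components and depends on one complex and one real variable. We prove that it is multiplicative, within an explicit domain, for $*$-free non-scalar operators. Both means may vanish or fail to exist, and neither factor has to be positive, normal or bounded. The transform carries the same information as the distributions of all $|x-\lambda|$, $\lambda\in\CC$. The formulas of Voiculescu and of Raj Rao and Speicher follow when the real variable tends to zero. We also determine which factors can be cancelled from the transform of a product.
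\end{abstract}
\maketitle

\section{Introduction}

Voiculescu's formula $S_{xy}=S_xS_y$ \cite{Voi} computes the moments of a product of two free random variables with non-zero means. Raj Rao and Speicher \cite{RS} showed that one of the means may vanish if the $S$-transform is allowed to be two-valued. They also observed that the formula fails when both means vanish. Arizmendi \cite{Ari} extended their theorem to a factor with several vanishing moments. On the analytic side, after \cite{BV,AP}, Arizmendi, Hasebe and Kitagawa \cite{AHK} proved multiplicativity for an arbitrary selfadjoint operator times a positive one. In all of these results one factor has non-zero mean or is positive.

Without such a hypothesis the moments of $xy$ may say nothing about the operator $xy$. The natural substitute is the family of distributions of $|xy-\lambda|$, $\lambda\in\CC$, from which the Brown measure is defined. For $R$-diagonal operators the ordinary $S$-transform of $x^*x$ describes this family \cite{HL,HS}. For general operators the available tools are matrix-valued. They include the twisted $S$-transform of Dykema \cite{Dyk}, the subordination algorithms of \cite{BSTV,BSS} for bounded operators, and the diagrammatic multiplication law of Burda, Janik and Nowak \cite{BJN}, which admits two centered factors and involves non-commuting $2\times2$ matrices. Bousseyroux and Potters \cite{BP} have recently derived, non-rigorously, scalar $S$-transforms which apply outside the spectrum. They point out that these do not determine the eigenvalue distribution.

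We show that one additional real variable $s$ is enough to restore a scalar product formula. For any two $*$-free non-scalar operators affiliated with a tracial von Neumann algebra, and for $0<|m|<1$, $0<s<1$, we prove
\begin{equation}\label{eq:product}
\bS_{xy}(m,s)=\bigl(\bS_x(m,s)\cdot \bS_y(m,s)\bigr)\cap\{(\sigma,\sigma'):|m\sigma|^2<\sigma'\}.
\end{equation}
Here $\bS_x(m,s)$ is a set of pairs of numbers, and pairs are multiplied componentwise. The full statement, Theorem \ref{thm:main}, includes $m=0$ and yields the distributions of all $|xy-\lambda|$. As $s\to0$ the first component gives the theorem of \cite{RS}, and at $m=0$ the second gives the multiplicativity of $S_{x^*x}$. The theorem applies in particular to the non-scalar pairs considered in \cite{AHK}, although we do not rederive the boundary value theory of that paper. In Section 3 we turn to two centered factors, and show that one of them can often be recovered from the product and the other factor. Section 4 contains examples.

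\section{Main result: no condition on the means}

We begin with the formal theory. For a random variable $x$ in a unital algebra with a unital linear functional $\ff$, put
$$\psi_x(z)=\sum_{n\ge1}\ff(x^n)z^n,\qquad f_x(z)=\frac{\psi_x(z)}{z(1+\psi_x(z))}.$$

\begin{definition}
An \emph{$S$-transform} of $x$ is a series $S_x(w)=\chi(w)(1+w)/w$, where $\chi$ is a series in positive fractional powers of $w$ with $\psi_x(\chi(w))=w$.
\end{definition}

There is one such series if $\ff(x)\ne0$, and there are two if $\ff(x)=0\ne\ff(x^2)$. The result to be extended is the following.

\begin{theorem}[Raj Rao and Speicher \cite{RS}]\label{thm:RS}
If $x,y$ are free, $\ff(x)=0$, $\ff(x^2)\neq0$ and $\ff(y)\neq0$, then multiplying the two $S$-transforms of $x$ by $S_y$ gives the two $S$-transforms of $xy$.
\end{theorem}

From now on $M$ is a von Neumann algebra with a faithful normal tracial state $\ff$. An \emph{operator} is a closed densely defined operator affiliated with $M$. The operators form a Hausdorff topological $*$-algebra under convergence in measure, into which $L^2(M)$ embeds continuously \cite{Nel}. We write $M_x$ for the von Neumann algebra generated by $x$, and call $x$ and $y$ \emph{free} if $M_x$ and $M_y$ are free. A scalar factor only rescales a product, so we consider non-scalar operators throughout. Let $\DD$ be the open unit disc and
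$$P(m)=\frac{1-|m|^2}{|1-m|^2}\qquad(m\in\DD).$$

We shall replace the expression $1-zx$, which underlies $\psi_x$, by a positive quadratic expression in $x$. We identify a Hermitian matrix $Q=(Q_{ij})_{i,j=0,1}$ with the form $Q[c_0,c_1]=\sum\bar c_iQ_{ij}c_j$. For $\xi_0,\xi_1\in L^2(M)$ we put $Q[\xi_0,\xi_1]=\sum Q_{ij}\ff(\xi_i^*\xi_j)$. The notation $Q>0$ means that $Q$ is positive definite. In that case
$$Q(x)=Q_{00}+Q_{01}x+Q_{10}x^*+Q_{11}x^*x$$
dominates a positive multiple of $1+x^*x$. Hence $V_0=Q(x)^{-1/2}$ and $V_1=xQ(x)^{-1/2}$ are bounded, and they are linearly independent when $x$ is non-scalar. We can therefore define
$$C(x,Q)=\bigl(\ff(V_iV_j^*)\bigr)_{i,j=0,1}>0,\qquad R(x,Q)=C(x,Q)^{-1}-Q.$$
Both are real analytic in $Q$, since
$$C(x,Q+\Delta)_{ij}=\ff\Bigl(V_i\bigl(1+\textstyle\sum_{k,l}\Delta_{kl}V_k^*V_l\bigr)^{-1}V_j^*\Bigr).$$

As coordinates on the positive forms we use
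$$E_{a,s}[c,c']=\frac{|c'-ac|^2}{1-|a|^2}-s\bigl(|c'|^2-|c|^2\bigr)\qquad(a\in\DD,\ s\in\RR).$$
The matrix $F$ of $\kk E_{a,s}$ satisfies
\begin{equation}\label{eq:coord}
\begin{gathered}
F_{10}=\frac{-\kk a}{1-|a|^2},\qquad F_{00}+F_{11}=\kk\,\frac{1+|a|^2}{1-|a|^2},\\
F_{11}-F_{00}=\kk(1-2s),\qquad \det F=\kk^2s(1-s).
\end{gathered}
\end{equation}
The map $a\mapsto 2a/(1+|a|^2)$ is a homeomorphism of $\DD$. So every Hermitian $F$ with $2|F_{10}|<F_{00}+F_{11}$ equals $\kk E_{a,s}$ for unique $\kk>0$, $a\in\DD$, $s\in\RR$, and these depend continuously on $F$. This applies to every $F>0$, and $\kk E_{a,s}>0$ exactly when $0<s<1$.

\begin{proposition}\label{prop:forms}
Let $x$ be non-scalar, $Q>0$, $C=C(x,Q)$ and $R=R(x,Q)$.

{\rm(1)} We have $\tr(QC)=\tr(RC)=1$, $\det R=\det Q$ and $R>0$. Moreover
\begin{equation}\label{eq:min}
R[c_0,c_1]=\min Q[\xi_0,\xi_1],
\end{equation}
where the minimum is over all centered $\xi_0,\xi_1\in L^2(M)$ with $c_1+\xi_1=x(c_0+\xi_0)$. It is attained in $L^2(M_x)$. In particular, $0<Q'\le\theta Q$ implies $R(x,Q')\le\theta R(x,Q)$.

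{\rm(2)} Put $r=(C_{11}/C_{00})^{1/2}$. There are unique $a,b\in\DD$, $s\in(0,1)$ and $\kk>0$ with
\begin{equation}\label{eq:normal}
Q[c_0,c_1]=\kk E_{b,s}[c_1/r,c_0],\qquad R[c_0,c_1]=\kk E_{a,s}[c_0,c_1/r].
\end{equation}

{\rm(3)} With $m=ab$ we have $\kk C_{00}=P(m)$ and
\begin{equation}\label{eq:invariants}
\frac{Q_{01}R_{10}}{\det(Q+R)}=\frac{m}{|1-m|^2},\qquad (RC)_{00}=sP(m)-\frac{\bar m}{1-\bar m}.
\end{equation}
These two numbers determine $m$ and $s$.
\end{proposition}

\begin{proof}
(1) Since $\sum Q_{ij}V_i^*V_j=1$ and $\ff$ is a trace, $\tr(QC)=1$. As $RC=1-QC$ is a $2\times2$ matrix, it follows that $\tr(RC)=1$ and $\det(RC)=\det(QC)$.

The pairs $(\eta_0,\eta_1)$ in $L^2(M)$ with $\eta_1=x\eta_0$ are exactly the pairs $(V_0\zeta,V_1\zeta)$ with $\zeta\in L^2(M)$; one takes $\zeta=\sum Q_{ij}V_i^*\eta_j$. For such a pair $Q[\eta_0,\eta_1]=\|\zeta\|_2^2$. The Gram matrix of $V_0^*,V_1^*$ is $C$. So the minimum of $\|\zeta\|_2^2$ under the constraints $\ff(V_i\zeta)=c_i$ is $C^{-1}[c_0,c_1]$, and it is attained in the span of $V_0^*,V_1^*$. Writing $\eta_i=c_i+\xi_i$, we have $Q[\eta_0,\eta_1]=Q[c_0,c_1]+Q[\xi_0,\xi_1]$, which gives \eqref{eq:min}. Thus $R\geq0$, and $R>0$ because $\det R=\det Q$.

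(2) Replacing $x$ by $x/r$ and $Q[c_0,c_1]$ by $Q[c_0,rc_1]$, we may assume $r=1$. This does not change $C_{00}$ or the left sides of \eqref{eq:invariants}. Write $Q[c_0,c_1]=\kk E_{b,s}[c_1,c_0]$ and $R=\kk'E_{a,s'}$. The diagonal entries of $C$ are equal, hence so are those of $Q+R$. By \eqref{eq:coord} and (1),
$$\kk(1-2s)=\kk'(1-2s'),\qquad \kk^2s(1-s)=\kk'^2s'(1-s').$$
Adding four times the second equation to the square of the first gives $\kk=\kk'$, and then $s=s'$.

(3) Still with $r=1$, we now have
\begin{equation}\label{eq:Cinv}
C^{-1}[c_0,c_1]=\kk\Bigl(\frac{|c_1-ac_0|^2}{1-|a|^2}+\frac{|c_0-bc_1|^2}{1-|b|^2}\Bigr).
\end{equation}
This matrix has determinant $\kk^2|1-m|^2/((1-|a|^2)(1-|b|^2))$, and
$$C_{00}=\frac{1-|m|^2}{\kk|1-m|^2},\qquad C_{10}=\frac{\bar b(1-|a|^2)+a(1-|b|^2)}{\kk|1-m|^2}.$$
Substituting $Q_{01}=-\kk b/(1-|b|^2)$, $R_{10}=-\kk a/(1-|a|^2)$ and $R_{00}=\kk s+\kk|a|^2/(1-|a|^2)$ gives \eqref{eq:invariants}. For $m=\rho e^{i\vartheta}\neq0$ the number $m/|1-m|^2$ has argument $\vartheta$ and modulus $(\rho+\rho^{-1}-2\cos\vartheta)^{-1}$, which is strictly increasing in $\rho\in(0,1)$. So the first number in \eqref{eq:invariants} determines $m$, and the second then determines $s$.
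\end{proof}

We call $(a,b,s,r)$ the \emph{point attached to $(x,Q)$}. These points can be described by two scalar equations.

\begin{definition}\label{def:S}
Let $x$ be a non-scalar operator. Its \emph{extended $S$-transform} $\cS_x$ is the set of all $(a,b,s,r)$ in
$$\Omega=\DD\times\DD\times(0,1)\times(0,\infty)$$
such that, with
$$u=\frac xr,\qquad h=\Bigl(\frac{(1-bu)^*(1-bu)}{1-|b|^2}+s(u^*u-1)\Bigr)^{-1},$$
we have
\begin{equation}\label{eq:def}
\ff(uhu^*)=\ff(h),\qquad \ff\bigl((u-a)h(1-bu)^*\bigr)=0.
\end{equation}
For $m\in\DD\setminus\{0\}$ and $0<s<1$ we put
$$\bS_x(m,s)=\Bigl\{\Bigl(\frac1{ra},\frac1{r^2}\Bigr):(a,b,s,r)\in\cS_x,\ ab=m\Bigr\}.$$
\end{definition}

Note that $h=Q(x)^{-1}$ for the positive form $Q[c_0,c_1]=E_{b,s}[c_1/r,c_0]$. Thus the operators in \eqref{eq:def} are bounded, and no moments of $x$ are needed. The next proposition inverts the transform. Put
$$g_x(\lambda,t)=\ff\bigl((|x-\lambda|^2+t^2)^{-1}\bigr)\qquad(\lambda\in\CC,\ t>0).$$

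\begin{proposition}\label{prop:inversion}
Let $x$ be non-scalar.

{\rm(1)} $\cS_x$ is the set of the points attached to $(x,Q)$, $Q>0$.

{\rm(2)} With $d=s+(1-s)|b|^2$, the formulas
$$\lambda=\frac{r\bar b}{d},\qquad t=\frac{r(1-|b|^2)\sqrt{s(1-s)}}{d}$$
define a homeomorphism from $\cS_x$ onto $\CC\times(0,\infty)$, and
$$g_x(\lambda,t)=\frac{P(ab)\,d}{r^2(1-|b|^2)}.$$

{\rm(3)} For non-scalar $x'$ we have $\cS_x=\cS_{x'}$ if and only if $|x-\lambda|$ and $|x'-\lambda|$ have the same distribution for every $\lambda\in\CC$.
\end{proposition}

\begin{proof}
(1) An attached point satisfies the first equation in \eqref{eq:def} by the choice of $r$. After rescaling to $r=1$, the second equation reads $(-a,1)\,C\,(1,-b)^*=0$, which follows from \eqref{eq:Cinv}.

Conversely, let $(a,b,s,r)\in\cS_x$ and $Q[c_0,c_1]=E_{b,s}[c_1/r,c_0]$. By the first equation, the point attached to $(x,Q)$ has the form $(a',b,s,r)$. The same equation and Cauchy--Schwarz give $|\ff(hu^*)|\le\ff(h)$, so $\ff(h(1-bu)^*)\ne0$. Hence the second equation has only one solution, and $a=a'$.

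(2) Proportional forms have the same attached point, and by \eqref{eq:normal} the point determines $Q$ up to a positive factor. Every $Q>0$ is a multiple of exactly one of the forms
$$Q^{\lambda,t}[c_0,c_1]=|c_1-\lambda c_0|^2+t^2|c_0|^2,$$
namely the one with $\lambda=-Q_{10}/Q_{11}$ and $t=\sqrt{\det Q}/Q_{11}$. Then $g_x(\lambda,t)=Q_{11}C_{00}$. In \eqref{eq:normal} we have
$$Q_{11}=\frac{\kk d}{r^2(1-|b|^2)},\qquad Q_{10}=\frac{-\kk\bar b}{r(1-|b|^2)},\qquad \det Q=\frac{\kk^2s(1-s)}{r^2}.$$
This gives the formulas. The inverse map is continuous because $C(x,Q)$ and the coordinates \eqref{eq:coord} are.

(3) By Stieltjes inversion, $g_x(\lambda,\cdot)$ is equivalent to the distribution of $|x-\lambda|$. By (2), $\cS_x$ determines $g_x$. For the converse put $k=\ff\bigl((x-\lambda)(|x-\lambda|^2+t^2)^{-1}\bigr)$. Then
$$\frac{\partial g_x}{\partial\bar\lambda}=\ff\bigl((x-\lambda)(|x-\lambda|^2+t^2)^{-2}\bigr)=-\frac{\partial k}{\partial(t^2)},\qquad |k|\le\frac1{2t},$$
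so $g_x$ determines $k$. The matrix $C=C(x,Q^{\lambda,t})$ has $C_{00}=g_x$ and $C_{10}=k+\lambda g_x$, and $C_{11}$ is fixed by $\tr(Q^{\lambda,t}C)=1$. So $g_x$ determines all attached points.
\end{proof}

In particular, when $\ff(\log^+|x|)<\infty$, the set $\cS_x$ determines the Brown measure $\frac1{2\pi}\Delta_\lambda\ff(\log|x-\lambda|)$ of $x$; see \cite{HS}. Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $x$ and $y$ be free non-scalar operators affiliated with $(M,\ff)$. Then $xy$ is non-scalar. A point $(a,b,s,r)\in\Omega$ belongs to $\cS_{xy}$ if and only if there are factorizations $a=a_1a_2$ and $r=r_1r_2$ with
\begin{equation}\label{eq:main}
(a_1,\,a_2b,\,s,\,r_1)\in\cS_x\qquad\text{and}\qquad(a_2,\,a_1b,\,s,\,r_2)\in\cS_y.
\end{equation}
The numbers $a_1,a_2,r_1,r_2$ are then unique. In particular, \eqref{eq:product} holds for all $m\in\DD\setminus\{0\}$ and $0<s<1$.
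\end{theorem}

The three points have the same $s$ and the same $m=a_1a_2b$. For $m\ne0$ one can eliminate $b=m/a$, and the inequality in \eqref{eq:product} is just the condition $|b|<1$. So \eqref{eq:product} is a restatement of the case $m\neq0$. By induction, for $n$ free non-scalar factors the conditions become $a=\prod a_j$, $r=\prod r_j$ and
\begin{equation}\label{eq:nfold}
\Bigl(a_j,\ b\prod_{i\ne j}a_i,\ s,\ r_j\Bigr)\in\cS_{x_j}\qquad(1\le j\le n).
\end{equation}

The proof has two parts. The first is a subordination statement for forms, in the spirit of \cite{BB,BSTV,BSS}. We prove it directly, since our operators are unbounded. It uses the decomposition of a free product into branches, which Lenczewski \cite{Len} applied to scalar subordination, and a comparison argument of Thompson's type \cite{Tho}. The second part shows that in the coordinates \eqref{eq:normal} the matrix equations become products of numbers.

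\begin{proposition}\label{prop:sub}
Let $x,y$ be free and non-scalar. Then $xy$ is non-scalar. For each $Q>0$ there is exactly one pair $Q_x,Q_y>0$ such that, with $R_x=R(x,Q_x)$ and $R_y=R(y,Q_y)$,
\begin{equation}\label{eq:fix}
\begin{aligned}
Q_x[c_1,c_2]&=\min_{c_0}\bigl(Q[c_0,c_2]+R_y[c_0,c_1]\bigr),\\
Q_y[c_0,c_1]&=\min_{c_2}\bigl(Q[c_0,c_2]+R_x[c_1,c_2]\bigr).
\end{aligned}
\end{equation}
For this pair,
\begin{equation}\label{eq:series}
R(xy,Q)[c_0,c_2]=\min_{c_1}\bigl(R_y[c_0,c_1]+R_x[c_1,c_2]\bigr).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $M_x$ and $M_y$ generate $M$. Put $H=L^2(M)$ and
$$\cG=\{(\eta_0,\eta_1,\eta_2)\in H^3:\eta_1=y\eta_0,\ \eta_2=x\eta_1\}.$$

\emph{Step 1: the means of elements of $\cG$ are arbitrary.} We first show that $1,y,xy$ are linearly independent; in particular $xy$ is non-scalar. Suppose $T=\gamma_0+(\gamma_1+\gamma_2x)y$ is zero. If $\gamma_0\ne0$, then $y$ has an inverse which is affiliated with $M_x\cap M_y=\CC1$, so $y$ is scalar. Hence $\gamma_0=0$. The support projection of $\gamma_1+\gamma_2x$ and the range projection of $y$ are then free and orthogonal, so one of them is zero. This forces $\gamma_1=\gamma_2=0$.

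Now suppose that $\sum\gamma_i\ff(\eta_i)=0$ on $\cG$. Choose projections $p_n\uparrow1$ with $yp_n$ and $xyp_n$ bounded. Taking $\eta_0=p_nw$ with $w\in M$ gives $\ff(Tp_nw)=0$, with $T$ as above. Thus $T=0$ and all $\gamma_i$ vanish. So $\eta\mapsto(\ff(\eta_i))_i$ maps $\cG$ onto $\CC^3$.

\emph{Step 2: the two branches.} By freeness $H=\CC1\oplus H_x\oplus H_y$. Here $H_x$ is the closed span of the alternating products of centered elements of $M_x$ and $M_y$ whose rightmost letter is in $M_x$, and $H_y$ is defined in the same way. Left multiplication by $M_x$ preserves $\CC1\oplus H_x$ and $H_y$, and symmetrically for $M_y$.

The set $\{(\eta,\eta')\in H^2:\eta'=x\eta\}$ is the range of a projection in $M_2(M_x)$. So the equation $\eta'=x\eta$ splits along every orthogonal decomposition into left $M_x$-modules, and it is preserved by unitary isomorphisms of such modules. The same holds for $y$. Define
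\begin{align*}
B_x(c_1,c_2)&=\{\xi\in H_x^3:\ \xi_1=y\xi_0,\ c_2+\xi_2=x(c_1+\xi_1)\},\\
B_y(c_0,c_1)&=\{\xi\in H_y^3:\ c_1+\xi_1=y(c_0+\xi_0),\ \xi_2=x\xi_1\}.
\end{align*}
For $c\in\CC^3$, $\xi\in H_x^3$ and $\xi'\in H_y^3$ we obtain
\begin{equation}\label{eq:split}
c+\xi+\xi'\in\cG\iff \xi\in B_x(c_1,c_2)\text{ and }\xi'\in B_y(c_0,c_1).
\end{equation}
By Step 1 all these sets are non-empty. Let $N_x[c_1,c_2]$ and $N_y[c_0,c_1]$ be the infima of $Q[\xi_0,\xi_2]$ over $B_x(c_1,c_2)$ and $B_y(c_0,c_1)$, respectively. They are squares of quotients of Hilbert seminorms, hence non-negative Hermitian forms. Define $Q_x,Q_y$ by \eqref{eq:fix}, with $N_x,N_y$ in place of $R_x,R_y$. The minima are attained because $Q>0$.

\emph{Step 3: $Q_x$ and $Q_y$ are positive definite.} If $Q_x$ is degenerate, then $N_y[0,1]=0$, since $Q>0$. So there is a sequence in $B_y(0,1)$ along which $\xi_0,\xi_2\to0$ in $L^2$. But every element of $B_y(0,1)$ satisfies $x=xy\xi_0-\xi_2$. The right side tends to $0$ in measure, contradicting $x\ne0$. Likewise, if $Q_y$ is degenerate, then $N_x[1,0]=0$. This is impossible because $x=\xi_2-xy\xi_0$ on $B_x(1,0)$.

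\emph{Step 4: $N_x=R(x,Q_x)$ and $N_y=R(y,Q_y)$.} Let $L=L^2(M_x)\ominus\CC1$, with an orthonormal basis $(e_n)$. Concatenation of words identifies $H_x$ with $(\CC1\oplus H_y)\otimes L$. The algebra $M_y$ acts on the first tensor factor, and so does $M_x$ on the subspace $H_y\otimes L$. Write $\xi\in H_x^3$ as
$$\xi_i=\sum_n(\gamma_i^n+\zeta_i^n)\otimes e_n,\qquad\gamma_i^n\in\CC,\quad\zeta_i^n\in H_y,$$
and put $\delta_i=\sum_n\gamma_i^ne_n\in L$. Then $\xi\in B_x(c_1,c_2)$ if and only if
$$c_2+\delta_2=x(c_1+\delta_1)\qquad\text{and}\qquad\zeta^n\in B_y(\gamma_0^n,\gamma_1^n)\ \text{ for all }n.$$
For such $\xi$, by \eqref{eq:min},
\begin{align*}
Q[\xi_0,\xi_2]&=\sum_n\bigl(Q[\gamma_0^n,\gamma_2^n]+Q[\zeta_0^n,\zeta_2^n]\bigr)\\
&\ge\sum_nQ_x[\gamma_1^n,\gamma_2^n]=Q_x[\delta_1,\delta_2]\ge R(x,Q_x)[c_1,c_2].
\end{align*}
To approach equality, let $\delta_1,\delta_2\in L$ be the minimizer in \eqref{eq:min} for $(x,Q_x)$. Choose the basis so that they involve at most two of the $e_n$. For these $n$ take $\gamma_0^n$ optimal in the definition of $Q_x$, and $\zeta^n$ nearly optimal in the definition of $N_y$. Set all other terms equal to zero. This proves $N_x=R(x,Q_x)$. The same argument, with $x,y$ and the indices $0,2$ interchanged, gives $N_y=R(y,Q_y)$. So \eqref{eq:fix} holds.

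\emph{Step 5: proof of \eqref{eq:series}.} Let $F[c_0,c_2]$ be the right side of \eqref{eq:series}. By \eqref{eq:split}, it is the infimum of $Q[\eta_0-c_0,\eta_2-c_2]$ over all $\eta\in\cG$ with $\ff(\eta_0)=c_0$ and $\ff(\eta_2)=c_2$. Hence $F\ge R(xy,Q)$ by \eqref{eq:min}. Conversely, let $\eta_0,\eta_2\in H$ have means $c_0,c_2$ and satisfy $\eta_2=xy\eta_0$. Choose projections $p_n\uparrow1$ with $y\eta_0p_n$ bounded. Then $(\eta_0p_n,y\eta_0p_n,\eta_2p_n)\in\cG$, and $\eta_ip_n\to\eta_i$ in $L^2$ for $i=0,2$. Since $F$ is continuous, $F[c_0,c_2]\le Q[\eta_0-c_0,\eta_2-c_2]$. Thus $F\le R(xy,Q)$.

\emph{Step 6: uniqueness.} Let $(Q_x,Q_y)$ and $(Q_x',Q_y')$ be any two positive definite solutions of \eqref{eq:fix}. Let $\theta$ be the least number $\ge1$ with $Q_x'\le\theta Q_x$ and $Q_y'\le\theta Q_y$, and suppose $\theta>1$. We have $R_x'\le\theta R_x$. Using the minimizer $c_2$ for $Q_y[c_0,c_1]$ in the formula for $Q_y'$, we get
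$$Q_y'[c_0,c_1]\le\theta Q_y[c_0,c_1]-(\theta-1)Q[c_0,c_2]\le\theta Q_y[c_0,c_1]-\ee|c_0|^2$$
with a constant $\ee>0$.

Now fix $(c_1,c_2)\ne0$. Let $c_0$ be the minimizer for $Q_x[c_1,c_2]$, and $(\xi_0,\xi_1)$ the minimizer in \eqref{eq:min} for $R_y[c_0,c_1]$. Then $R_y'[c_0,c_1]\le Q_y'[\xi_0,\xi_1]\le\theta R_y[c_0,c_1]-\ee\|\xi_0\|_2^2$, and so
$$Q_x'[c_1,c_2]\le\theta Q_x[c_1,c_2]-(\theta-1)Q[c_0,c_2]-\ee\|\xi_0\|_2^2.$$
If both subtracted terms vanished, we would have $c_0=c_2=0$ and $\xi_0=0$. Then $c_1+\xi_1=y(c_0+\xi_0)=0$, so $c_1=0$, which was excluded. By compactness, $Q_x'\le\theta'Q_x$ for some $\theta'\in[1,\theta)$. This gives $R_x'\le\theta'R_x$, and then $Q_y'\le\theta'Q_y$ by \eqref{eq:fix}, contradicting the choice of $\theta$. So $\theta=1$, and by symmetry the two solutions agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We shall use the identity
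\begin{equation}\label{eq:mehler}
\min_{c'}\bigl(E_{\alpha,s}[c,c']+E_{\beta,s}[c',c'']\bigr)=E_{\alpha\beta,s}[c,c'']\qquad(\alpha,\beta\in\DD),
\end{equation}
which is the composition rule for the exponents of Mehler kernels. Indeed, the terms containing $s$ telescope. The numbers $e=c'-\alpha c$ and $e'=c''-\beta c'$ are subject only to $\beta e+e'=c''-\alpha\beta c$. By Cauchy--Schwarz,
$$\min\Bigl(\frac{|e|^2}{1-|\alpha|^2}+\frac{|e'|^2}{1-|\beta|^2}\Bigr)=\frac{|c''-\alpha\beta c|^2}{|\beta|^2(1-|\alpha|^2)+1-|\beta|^2},$$
and the denominator is $1-|\alpha\beta|^2$.

We also note that $x,y$ may be divided by positive numbers $\rho_1,\rho_2$. This divides the last coordinates in $\cS_x,\cS_y,\cS_{xy}$ by $\rho_1,\rho_2,\rho_1\rho_2$. On forms it amounts to the substitution $(c_0,c_1,c_2)\mapsto(c_0,\rho_2c_1,\rho_1\rho_2c_2)$, which preserves \eqref{eq:fix} and \eqref{eq:series}.

\emph{Necessity.} Let $(a,b,s,r)$ be attached to $(xy,Q)$, and put $R=R(xy,Q)$. Take $Q_x,Q_y$ from Proposition \ref{prop:sub}, and let $(a_1,b_1,s_1,r_1)$ and $(a_2,b_2,s_2,r_2)$ be attached to $(x,Q_x)$ and $(y,Q_y)$. Consider the positive $3\times3$ matrix $K$ given by
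$$K[c_0,c_1,c_2]=Q[c_0,c_2]+R_y[c_0,c_1]+R_x[c_1,c_2],$$
and put $\Gamma=K^{-1}$. By \eqref{eq:fix} and \eqref{eq:series}, minimizing over $c_0$, $c_2$ or $c_1$ gives $Q_x+R_x$, $Q_y+R_y$ or $Q+R$, respectively. So these are the three Schur complements of $K$. Their inverses $C(x,Q_x)$, $C(y,Q_y)$, $C(xy,Q)$ are the principal submatrices of $\Gamma$ with index sets $\{1,2\}$, $\{0,1\}$, $\{0,2\}$. In particular
$$r^2=\frac{\Gamma_{22}}{\Gamma_{00}}=\frac{\Gamma_{22}}{\Gamma_{11}}\cdot\frac{\Gamma_{11}}{\Gamma_{00}}=r_1^2r_2^2.$$

We claim that the two numbers \eqref{eq:invariants} are the same for $x$, $y$ and $xy$. We index each $2\times2$ matrix by the variables on which it acts, and extend it by zeros to a $3\times3$ matrix where needed. Then
\begin{align*}
(Q_x)_{12}&=-K_{10}K_{02}/K_{00},&(R_x)_{21}&=K_{21},\\
(Q_y)_{01}&=-K_{02}K_{21}/K_{22},&(R_y)_{10}&=K_{10},\\
Q_{02}&=K_{02},&R_{20}&=-K_{21}K_{10}/K_{11}.
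\end{align*}
The corresponding Schur complements have determinants $\det K/K_{00}$, $\det K/K_{22}$ and $\det K/K_{11}$. So the first number in \eqref{eq:invariants} equals $-K_{02}K_{21}K_{10}/\det K$ in all three cases.

The second numbers are $J_x=(R_x\Gamma)_{11}$, $J_y=(R_y\Gamma)_{00}$ and $J=1-(Q\Gamma)_{00}$. From $K\Gamma=1$ we get
$$(Q\Gamma)_{00}+(R_y\Gamma)_{00}=1,\qquad(R_y\Gamma)_{11}+(R_x\Gamma)_{11}=1.$$
The first equation says that $J=J_y$. Since $\tr(R_y\Gamma)=1$, the second says that $J_x=J_y$. This proves the claim. By Proposition \ref{prop:forms}(3),
$$s_1=s_2=s,\qquad a_1b_1=a_2b_2=ab=:m.$$

Rescale $x$, $y$ and $Q$ so that all diagonal entries of $\Gamma$ are $1$. Then $r_1=r_2=r=1$, and $\kk=P(m)$ in all three cases. Thus
$$Q[c_0,c_2]=P(m)E_{b,s}[c_2,c_0],\qquad R_x=P(m)E_{a_1,s},\qquad R_y=P(m)E_{a_2,s}.$$
Applying \eqref{eq:mehler} to \eqref{eq:fix} and \eqref{eq:series} gives
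\begin{equation}\label{eq:solution}
\begin{gathered}
Q_x[c_1,c_2]=P(m)E_{a_2b,s}[c_2,c_1],\qquad Q_y[c_0,c_1]=P(m)E_{a_1b,s}[c_1,c_0],\\
R=P(m)E_{a_1a_2,s}.
\end{gathered}
\end{equation}
By the uniqueness in \eqref{eq:normal}, $b_1=a_2b$, $b_2=a_1b$ and $a=a_1a_2$.

\emph{Sufficiency and uniqueness.} Suppose that \eqref{eq:main} holds, put $m=a_1a_2b$, and rescale so that $r_1=r_2=1$. Put $Q[c_0,c_2]=P(m)E_{b,s}[c_2,c_0]$, and define $Q_x,Q_y$ by the first line of \eqref{eq:solution}. By \eqref{eq:main} and Propositions \ref{prop:forms} and \ref{prop:inversion},
$$R(x,Q_x)=P(m)E_{a_1,s},\qquad R(y,Q_y)=P(m)E_{a_2,s}.$$
By \eqref{eq:mehler}, the pair $(Q_x,Q_y)$ solves \eqref{eq:fix}. Hence \eqref{eq:series} applies and gives $R(xy,Q)=P(m)E_{a_1a_2,s}$. The matrix $Q+R(xy,Q)$ then has the form \eqref{eq:Cinv}, whose diagonal entries are equal. So the point attached to $(xy,Q)$ is $(a_1a_2,b,s,1)$, as required.

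In the original scaling, the form $Q[c_0,c_2]=P(ab)E_{b,s}[c_2/r,c_0]$ depends only on $(a,b,s,r)$. The points \eqref{eq:main} are attached to the unique solution of \eqref{eq:fix} for this $Q$. They are therefore unique.
\end{proof}

We now explain how Theorem \ref{thm:RS} follows by letting $s\to0$. Suppose first that $x,y$ are bounded, fix $z$ with $|z|\,\|x\|\,\|y\|<1$, and take $Q[c_0,c_1]=|c_0-zc_1|^2+t|c_1|^2$. As $t\downarrow0$, the matrix $C(xy,Q)$ has a positive definite limit. So in the attached point $r$ has a limit in $(0,\|xy\|]$, and \eqref{eq:coord} gives $s\to0$ and $b/r\to z$. The first equation in \eqref{eq:def} implies $r_1\le\|x\|$ and $r_2\le\|y\|$, so $r_1,r_2$ also stay away from $0$. Along a subsequence, $r_ja_j$ converges to some $\alpha_j$. Then $a_2b/r_1\to z\alpha_2$, and the second equation in \eqref{eq:def} for $x$ becomes $\ff\bigl((x-\alpha_1)(1-z\alpha_2x)^{-1}\bigr)=0$. Treating $y$ and $xy$ in the same way, we obtain the usual subordination relations
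\begin{equation}\label{eq:classical}
\alpha_1=f_x(z\alpha_2),\qquad\alpha_2=f_y(z\alpha_1),\qquad\alpha_1\alpha_2=f_{xy}(z).
\end{equation}

For small $z$ the first two equations define a contraction of the bidisc $|\alpha_1|\le2\|x\|$, $|\alpha_2|\le2\|y\|$. Hence $\alpha_1,\alpha_2$ are analytic in $z$, and their Taylor coefficients are universal polynomials in the moments of $x$ and $y$. Any complex numbers $\mu_1,\dots,\mu_n$ are the first moments of a non-scalar bounded normal operator: use the density $1+2\operatorname{Re}\sum_k\mu_k\rho^{-k}e^{-ik\vartheta}$ on a circle of large radius $\rho$. So \eqref{eq:classical} holds as an identity of formal series for free variables in any algebraic probability space.

If now $\psi_{xy}(\chi(w))=w$, then \eqref{eq:classical} shows that $\chi_x=\chi\cdot\alpha_2(\chi)$ and $\chi_y=\chi\cdot\alpha_1(\chi)$ invert $\psi_x$ and $\psi_y$, and that $\chi_x\chi_y=\chi\cdot w/(1+w)$. This is $S_{xy}=S_xS_y$ for every branch of $S_{xy}$, and it contains Voiculescu's theorem and Theorem \ref{thm:RS}. In the same limit, when $m\neq0$, the first component $1/(ra)$ becomes the ordinary $S$-transform at $w=m/(1-m)$. The second component then involves only the moments $\ff(x^kx^{*l})$. For such moments a multiplicative transform is known when the means are non-zero \cite{HW,Sko}.

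\section{The case of two vanishing means}

If $x$ and $y$ are bounded, free and centered, then all moments of $xy$ vanish, and the solution of \eqref{eq:classical} near $z=0$ is $\alpha_1=\alpha_2=0$. This is the breakdown observed in \cite{RS}. We now show that for $s>0$ the role of the mean is taken over by a function of $s$, which need not vanish when the mean does.

Let $s_x$ be the trace of the support projection of $x$. For $0<s<s_x$ put
$$r_x(s)=S_{x^*x}(-s)^{-1/2},\qquad A_x(s)=\ff\Bigl(x\bigl(1-s+s\,r_x(s)^{-2}x^*x\bigr)^{-1}\Bigr).$$
Here $S_{x^*x}$ is the analytic $S$-transform of \cite{BV}, obtained by inverting $\psi_{x^*x}(z)=\ff(zx^*x(1-zx^*x)^{-1})$ on the negative axis.

\begin{proposition}\label{prop:axis}
For non-scalar $x$, the points of $\cS_x$ with $b=0$ are
$$\bigl(A_x(s)/r_x(s),\,0,\,s,\,r_x(s)\bigr),\qquad0<s<s_x.$$
If $x,y$ are free and non-scalar, then $s_{xy}=\min(s_x,s_y)$, and on $(0,s_{xy})$ we have $r_{xy}=r_xr_y$ and $A_{xy}=A_xA_y$.
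\end{proposition}

\begin{proof}
For $b=0$ we have $h=(1-s+sx^*x/r^2)^{-1}$, so
\begin{equation}\label{eq:axis}
\ff(uhu^*)-\ff(h)=\frac{1-\ff(h)}s.
\end{equation}
As a function of $r$, the number $\ff(h)$ has positive derivative and increases from $(1-s_x)/(1-s)$ to $1/(1-s)$. So it takes the value $1$ once if $s<s_x$, and never otherwise. The equation $\ff(h)=1$ says that $\psi_{x^*x}\bigl(-s/((1-s)r^2)\bigr)=-s$, that is, $r=r_x(s)$. The second equation in \eqref{eq:def} then reads $a=\ff(uh)$. The remaining assertions are Theorem \ref{thm:main} with $b=0$.
\end{proof}

The identity $r_{xy}=r_xr_y$ is the multiplicativity theorem of \cite{BV}. For bounded $x$ we have $r_x(s)^2=\ff(x^*x)+O(s)$ as $s\to0$, and hence
\begin{equation}\label{eq:expansion}
A_x(s)=\ff(x)+s\Bigl(\ff(x)-\frac{\ff(xx^*x)}{\ff(x^*x)}\Bigr)+O(s^2).
\end{equation}

\begin{definition}
An operator $x$ is \emph{balanced} if $\ff\bigl(x(x^*x+t)^{-1}\bigr)=0$ for all $t>0$.
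\end{definition}

With $t=(1-s)r_x(s)^2/s$ we have
$$s=\ff\bigl(x^*x(x^*x+t)^{-1}\bigr),\qquad A_x(s)=\frac{r_x(s)^2}s\,\ff\bigl(x(x^*x+t)^{-1}\bigr).$$
The first formula is a bijection between $t>0$ and $0<s<s_x$. So $x$ is balanced if and only if $A_x\equiv0$, and otherwise the zeros of $A_x$ are isolated, by analyticity in $t$. For selfadjoint $x$, being balanced means that the Cauchy transforms of $x$ and $-x$ agree on the imaginary axis, that is, that $x$ has a symmetric distribution. The next theorem shows that being balanced is the exact obstruction to cancelling a factor.

\begin{theorem}\label{thm:cancel}
Let $x,x',y$ be non-scalar operators, with each of $x,x'$ free from $y$.

{\rm(1)} If $y$ is not balanced and $\cS_{xy}=\cS_{x'y}$, then $\cS_x=\cS_{x'}$.

{\rm(2)} If $x$ and $y$ are both balanced, then
$$\cS_{xy}=\bigl\{\bigl(0,\,b,\,s,\,r_x(s)r_y(s)\bigr):b\in\DD,\ 0<s<\min(s_x,s_y)\bigr\}.$$
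In particular, for every balanced $y$ the implication in {\rm(1)} fails for suitable $x,x'$ in a larger algebra.
\end{theorem}

\begin{proof}
(1) Choose $0<s_0<\min(s_x,s_{x'},s_y)$ with $A_y(s_0)\neq0$. Let $w$ be any of $x,x',y,xy$. By \eqref{eq:axis} and the implicit function theorem, $\cS_w$ is, near its point with $(b,s)=(0,s_0)$, the graph of real analytic functions $a_w(b,s)$, $r_w(b,s)$. We have $a_y(0,s_0)\neq0$.

The system
$$a_1=a_x(a_2b,s),\qquad a_2=a_y(a_1b,s)$$
has a real analytic solution near $(b,s)=(0,s_0)$, because at $b=0$ its right sides do not depend on $a_1,a_2$. Put $r_1=r_x(a_2b,s)$ and $r_2=r_y(a_1b,s)$. By Theorem \ref{thm:main} and continuity,
$$a_1a_2=a_{xy}(b,s),\qquad r_1r_2=r_{xy}(b,s).$$
So $\beta=a_1b$ solves $\beta\,a_y(\beta,s)=b\,a_{xy}(b,s)$. The map $(\beta,s)\mapsto(\beta a_y(\beta,s),s)$ is a local diffeomorphism at $(0,s_0)$. Hence, near $(0,s_0)$, the function $\beta$ is determined by $\cS_y$ and $\cS_{xy}$. The same then holds for $a_2$ and $r_2$, and for $a_1=a_{xy}/a_2$ and $r_1=r_{xy}/r_2$.

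Repeating the construction with $x'$ therefore gives the same points $(a_1,a_2b,s,r_1)$, and these lie in $\cS_x\cap\cS_{x'}$. They cover a non-empty open subset of $\cS_x$, since $(b,s)\mapsto(a_2b,s)$ is also a local diffeomorphism at $(0,s_0)$. By Proposition \ref{prop:inversion}, $g_x=g_{x'}$ on a non-empty open set. By real analyticity they agree everywhere, so $\cS_x=\cS_{x'}$.

(2) Taking $a_1=a_2=0$ in Theorem \ref{thm:main} shows that the stated set is contained in $\cS_{xy}$. For a non-scalar unitary $v$, the equations \eqref{eq:def} reduce to $r=1$ and $a=f_v(b)$. Enlarging $M$, let $v$ be a Haar unitary free from $xy$, so that $f_v=0$. By Theorem \ref{thm:main} and Proposition \ref{prop:axis}, the stated set is $\cS_{vxy}$. The map of Proposition \ref{prop:inversion}(2) sends both $\cS_{vxy}$ and $\cS_{xy}$ bijectively onto $\CC\times(0,\infty)$, so the inclusion is an equality.

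For the last assertion let $x$ be a Haar unitary and $x'$ a centered selfadjoint unitary. Both are balanced, and $r_x=r_{x'}=1$ on $(0,1)$, so $\cS_{xy}=\cS_{x'y}$. But $f_x(b)=0$ and $f_{x'}(b)=b$, so $\cS_x\ne\cS_{x'}$.
\end{proof}

For selfadjoint $x$ and real $\lambda$, the function $t\,g_x(\lambda,t)/\pi$ is the Poisson integral of the distribution of $x$. So if $x,y$ are free, non-scalar and selfadjoint, and $y$ is not symmetric, then $y$ and $\cS_{xy}$ determine the distribution of $x$. This remains true when all moments of $xy$ are zero. For bounded symmetric selfadjoint $x$ and $y$, part (2) also follows from the fact that $xy$ is then $R$-diagonal \cite[Lecture 15]{NS}.

\section{Examples}

We start with two free standard semicircular variables $x,y$, the pair for which the formula of \cite{RS} fails. Both are balanced. Since $S_{x^2}(w)=1/(1+w)$, we have $r_x(s)=r_y(s)=\sqrt{1-s}$, and
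$$\cS_{xy}=\{(0,b,s,1-s):b\in\DD,\ 0<s<1\}.$$
Proposition \ref{prop:inversion}(2), with $r=1-s$ and $P(ab)=1$, gives $g_{xy}$ in parametric form.

Next let $x,y$ be free, each with the free Poisson distribution of rate $1$ shifted by $-1$. Then $\ff(x)=0$ and $\ff(x^2)=\ff(x^3)=1$. By \eqref{eq:expansion} and Proposition \ref{prop:axis},
$$A_x(s)=A_y(s)=-s+O(s^2),\qquad A_{xy}(s)=s^2+O(s^3).$$
As in the first example, all moments of $xy$ vanish. This time, however, $xy$ is not balanced, and Theorem \ref{thm:cancel}(1) applies to $y$.

Finally we compute a non-normal example. Let $x=\beta+c$, where $\beta\in\CC\setminus\{0\}$ and $c$ is circular with $\ff(c^*c)=v>0$. The equation for the Cauchy transform of a matrix-valued semicircular element \cite{MS}, applied to the Hermitization of $x-\lambda$, says that $g=g_x(\lambda,t)$ satisfies
\begin{equation}\label{eq:circ}
\frac{1+vg}g=|\beta-\lambda|^2+t^2(1+vg)^2,
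\end{equation}
and that $\ff\bigl((x-\lambda)(|x-\lambda|^2+t^2)^{-1}\bigr)=(\beta-\lambda)g/(1+vg)$. By monotonicity of the two sides, \eqref{eq:circ} has only one positive solution. For $g>0$ consider the form
$$R^g[c_0,c_1]=\frac{|c_1-\beta c_0|^2}{vg}+t^2vg|c_0|^2,$$
which has determinant $t^2$. The matrix $C=(Q^{\lambda,t}+R^g)^{-1}$ has $C_{00}=g$ exactly when \eqref{eq:circ} holds. In that case $C_{10}=\lambda g+(\beta-\lambda)g/(1+vg)$ and $\tr(Q^{\lambda,t}C)=1$, so $C=C(x,Q^{\lambda,t})$.

The two forms \eqref{eq:normal} always have equal determinants. It follows that a point of $\Omega$ lies in $\cS_x$ if and only if these forms, with $C=(Q+R)^{-1}$, satisfy $R_{10}=-\beta R_{11}$ and $R_{11}C_{00}=1/v$. With $m=ab$ and $p=|a|^2$ this means
$$ra=\beta(1-s+sp),\qquad r^2(1-p)=vP(m)(1-s+sp).$$
Eliminating $r$, we find that $p=p(m,s)$ is the unique root in $(0,1)$ of
$$vP(m)\,p=|\beta|^2(1-p)(1-s+sp).$$
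The transform is therefore single-valued. For $0<|m|^2<p(m,s)$ its value is
$$\bS_x(m,s)=\Bigl(\frac1{\beta(1-s+sp)},\ \frac p{|\beta|^2(1-s+sp)^2}\Bigr).$$

By \eqref{eq:nfold}, the transform of a product of $n$ free operators of this kind, with parameters $\beta_j,v_j$, is the product of these expressions on the set $0<|m|^2<\prod_jp_j(m,s)$. For instance, take $n=2$ and $\beta_j=v_j=1$, and let $s\to0$. Then $p_j\to1/(1+P(m))$ and $\lambda\to1/m$. The inequality becomes $|\lambda-1|^2>1+|\lambda|$, with $|\lambda|>1$. The curve $|\lambda-1|^2=1+|\lambda|$ is the lima\c{c}on found in \cite{BJN} as the spectral boundary of this product.

\end{document}
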